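# How many random bits does a budget Perceptron need?

Claude

*Autonomous unpublished manuscript*

**Abstract** The Randomized Budget Perceptron makes room for a new support vector by evicting one of its $B$ stored vectors uniformly at random. It tracks comparison vectors of norm $\Theta(\sqrt B)$ and spends $\log_2 B$ random bits per eviction. We ask what these bits buy. For eviction policies that do not inspect the data, we show that the largest norm that can be tracked against an adaptive adversary with $h$ bits per eviction is $\sqrt B\,h^{1/6}$, up to a factor $O(\log B)$, whenever $B^{-1/2}\le h\le 1$. Two cases are settled up to constants. A constant number of bits per eviction is necessary and sufficient for norm $\Theta(\sqrt B)$. Without randomness, memory does not help: every deterministic policy, whatever its budget, can be made to err forever on a stream that is eventually separable with an absolute constant margin.

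**Keywords** Perceptron algorithm · Budget algorithms · Shifting bounds · Entropy · Lower bounds

## 1 Introduction

A kernel Perceptron stores one support vector per mistake, so a memory limit forces it to forget. Crammer, Kandola, and Singer (2004) introduced eviction rules for this purpose. Dekel, Shalev-Shwartz, and Singer (2006) showed that a budget of $B$ supports cannot compete with all vectors of norm $U=\sqrt{B+1}$, and reached $U=\Theta(\sqrt{B/\ln B})$ by shrinking the weights of old supports. Cavallanti, Cesa-Bianchi, and Gentile (2007) found that weights are unnecessary. Their Randomized Budget Perceptron (RBP) overwrites a uniformly random support and reaches $U=\Theta(\sqrt B)$, even when the target shifts. Later algorithms improve the guarantees by changing the update. They reweight the supports (Zhao et al., 2012), or deterministically remove half of them and project (Liao et al., 2024).

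RBP keeps the Perceptron update intact, so its guarantee comes entirely from the order of its evictions. How random must that order be? Cavallanti et al. also tested the rule that evicts the oldest support, which they call LBP. It often beat RBP, but was more sensitive to the budget. As far as we know, nothing in the literature rules out a good fixed order, or relates the trackable norm to the amount of randomness.

We prove the following for policies that choose evictions without inspecting the data.

- Two bits per eviction suffice for $U=\Theta(\sqrt B)$ (Theorem 2).
- With $h$ bits per eviction, $B^{-1/2}\le h\le1$, one can reach $U=\Omega(\sqrt B\,h^{1/6}/\log B)$ (Theorem 4), and no policy exceeds $O(\sqrt B\,h^{1/6})$ (Theorem 10).
- Every deterministic policy, LBP included, is limited to $U=O(1)$ (Theorem 7).

Entropy has been studied as a resource in repeated games (Neyman & Okada, 2000; Budinich & Fortnow, 2011), and we borrow from that work the use of the chain rule to predict a player of low entropy. In matching pennies the trade-off between entropy and payoff is linear. The sixth root here has a geometric source. An adversary who foresees $T$ evictions can drive a component of the weight vector to length $T^{2/3}$, whereas $T$ ordinary Perceptron updates reach only $T^{1/2}$.

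Sections 2 and 3 present the two policies, Section 4 contains the lower bounds, and Section 5 lists what remains open.

### 1.1 Definitions and notation

Instances $x_t$ are unit vectors in $\ell_2$, and labels are $y_t=\pm1$. We count time in mistakes, also called *steps*. The $k$th *support* is the vector $z_k=y_tx_t$ from the $k$th mistaken trial. It is *born* at step $k$ and written into slot $I_k\in\{1,\dots,B\}$ of the cache, evicting the previous occupant. We set $I_k=k$ for $k\le B$.

Let $C_k$ be the set of supports in the cache just before step $k$. The learner predicts with $w_k=\sum_{i\in C_k}z_i$, so that
$$\langle w_k,z_k\rangle\le0 .$$
Conversely, any unit vector satisfying this inequality can be presented as a mistake, by choosing the label against the learner's tie-breaking rule. The usual Perceptron argument gives $\|z_1+\dots+z_k\|^2\le k$ for $k\le B$.

A *policy* is a random sequence $(I_k)$ generated independently of the data. Its *entropy rate* is $\limsup_k H(I_1,\dots,I_k)/k$, in bits.

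The adversary plays a bounded number of trials. In each it chooses an example and a comparison vector, knowing the slots written so far. We may take it to be deterministic. Let $M$ be the number of mistakes and $u_k$ the comparison vector at step $k$. The hinge loss and the shift are
$$D=\sum_{k\le M}\max\{0,1-\langle u_k,z_k\rangle\},\qquad S=\sum_{2\le k\le M}\|u_k-u_{k-1}\|.$$
All our theorems remain true if these sums run over all trials.

A policy *tracks norm $U$ with factor $c\ge 1$* if there is a finite $c_0$ such that every adversary using comparison vectors of norm at most $U$ satisfies
$$\mathbb E M\le c\,\mathbb E\Big[D+\frac BU\,S\Big]+c_0. \tag{1}$$
Thus a complete change of target may cost $O(B)$ mistakes, the time needed to refill the cache. The bound of Cavallanti et al. for sequences fixed in advance has this form, with $U=\sqrt B/3$ and $c=2$.

Adaptivity is what makes the cost per eviction meaningful. On a fixed sequence of known length $n$, RBP is a branching program with $n^{O(B)}$ states, so the generator of Nisan (1992) reduces its total consumption to $O(B\log^2n)$ bits.

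## 2 A budget Perceptron with two bits per eviction

Our first policy replaces independent samples by a walk on an expander, a device due to Ajtai, Komlós, and Szemerédi (1987). In Sections 2 and 3, $B$ exceeds a suitable absolute constant.

The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$, generated by the two elementary matrices and their inverses, have spectral gap bounded below uniformly in the prime $p$ (see Lubotzky, 1994). By Bertrand's postulate, one of these 4-regular graphs has $B_0$ vertices with $\Omega(B)\le B_0\le B$.

> **Algorithm:** Walking Budget Perceptron.
>
> **Initialization:** Identify the last $B_0$ slots, called the *pool*, with the vertices of the graph.
>
> **At each step $k>B$:** With probability $1/2$ let $I_k=I_{k-1}$. Otherwise let $I_k$ be a uniformly random neighbor of $I_{k-1}$.

**Fig. 1** A policy of entropy rate 2

### 2.1 Analysis

The following lemma, proved in Appendix A, serves both of our policies. When the stream ends, extend it by virtual steps with $z_k=0$ and an unchanged comparison vector. Suppose the policy divides the steps after the $B$th into *epochs* of at most $m$ steps. Let $J$ be the number of epochs containing a real step, and let $\mathbb E_0$ denote expectation given the history before the current epoch.

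**Lemma 1.** *Let $A,g\ge1$ and $\mu>0$ satisfy $m\le \min\{A\mu,\,B,\,\sqrt{gB}\}$. Attach to each epoch boundary a vector determined by the history, the first having squared norm at most $AB$. Suppose that the vectors $W,W'$ at the two ends of every epoch satisfy*
$$\mathbb E_0\|W'\|^2\le\|W\|^2-\frac{\mu\|W\|^2}{AB}+\mathcal E, \tag{2}$$
$$\mathbb E_0[W'-W]=\mathbb E_0Z-\mu r,\qquad \|r\|\le \frac{A(\|W\|+\sqrt B)}{B}. \tag{3}$$
*Here $Z$ is the sum of a set of supports born in the epoch, of conditional expected size $\mu$. The terms $\mathcal E$ are nonnegative, and their sum over the first $J$ epochs has expectation at most $Ag(\mu\,\mathbb EJ+B)$.*

*Then (1) holds with $U=\Omega(\sqrt{B/g})$, $c=O(1)$ and $c_0=O(B)$, where the constants depend only on $A$.*

For RBP one can take $W$ to be the weight vector. For the walk this fails, since the next victim is one of five known supports. We correct the weight vector by a solution of the walk's Poisson equation, as in the martingale approximation of Gordin (1969).

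**Theorem 2.** *The policy in Fig. 1 satisfies (1) with $U=\Omega(\sqrt B)$, $c=O(1)$ and $c_0=O(B)$.*

*Proof.* Let $P$ be the transition matrix and $\Pi$ the matrix with all entries $1/B_0$. Then $P-\Pi$ is positive semidefinite, with norm at most an absolute constant $\rho<1$. Put $G=\sum_{i\ge1}(P^i-\Pi)$. We have $\|G\|=O(1)$ and $P+PG-G=\Pi$. By vertex transitivity, all diagonal entries of $G$ equal some $\kappa\in[0,\|G\|]$.

Let $z^{(k)}(x)$ be the content of pool slot $x$ after step $k$, and set $\phi_k=(Gz^{(k)})(I_k)$. Choose $t=O(\log B)$ with $\rho^t\le1/B$. Each row of $P^i-\Pi$ has $\ell_1$ norm at most $\min\{2,\sqrt B\rho^i\}$, so $\|\phi_k\|=O(t)$ always.

For $k\ge B+t$ we have
$$\|\phi_k\|\le\|(Gz^{(k-t)})(I_k)\|+2\sum_{i=0}^{t-1}|G(I_k,I_{k-i})|.$$
Condition on the history up to step $k-t$. The entries of $P^i$ are at most $1/B_0+\rho^i$. Hence the first term has second moment at most $2\|G\|^2$, and $G(I_k,I_{k-i})$ has second moment at most $(1/B_0+\rho^i)\|G\|^2$. By Minkowski's inequality, $\phi_k$ has conditional second moment $O(1)$.

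Let each epoch be a single step. Since $M\ge k$ implies $M\ge k-t$, an event determined by the history we conditioned on,
$$\mathbb E\sum_{k=B}^M\|\phi_k\|^2=O(\mathbb EJ+t^3). \tag{4}$$

Before step $k$, take $W=(1+\kappa)w_k-\phi_{k-1}$. Let $v$ be the sum of the pool and $q=z^{(k-1)}(I_k)$ the victim. Then $\phi_k=(Gz^{(k-1)})(I_k)+\kappa(z_k-q)$, and therefore
$$\mathbb E_0[W'-W]=z_k-\big((P+PG-G)z^{(k-1)}\big)(I_{k-1})=z_k-v/B_0 .$$
The vector $w_k-v$ is the sum of the first $B-B_0$ supports, so its squared norm is at most $B$. This gives (3) with $\mu=1$, and also $2\langle w_k,v\rangle\ge\|w_k\|^2-B$. Using $\langle w_k,z_k\rangle\le0$, we obtain
$$\mathbb E_0\|W'\|^2-\|W\|^2\le-\frac{1+\kappa}{B_0}\big(\|w_k\|^2-B\big)+4\|\phi_{k-1}\|+\mathbb E_0\|W'-W\|^2 .$$
As $\|W\|^2=O(\|w_k\|^2+B)$, inequality (2) holds with $\mathcal E=O(1+\|\phi_{k-1}\|^2+\mathbb E_0\|\phi_k\|^2)$. By (4), Lemma 1 applies with $g=1$. □

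## 3 A budget Perceptron with vanishing entropy

Below one bit per step, long runs of evictions are predictable, and the adversary can plan for them. Our second policy disrupts such plans. It ends each epoch at an unpredictable time and then discards a whole block of that epoch's supports. The age of this block is spread over all dyadic scales.

Let $n\ge2$ be a power of two, and set
$$L=1+\log_2n,\quad \ell=L^2n^2,\quad m=n\ell,\quad g=L^2n,\quad B_0=B-\ell.$$
Assume $2n^3\ell\le B$. Then $m\le B/2\le B_0$ and $m^2\le gB_0$.

Fix a distribution on sequences of $m-\ell$ distinct elements of $\{1,\dots,B_0\}$ under which any two positions form a uniform pair of distinct elements. By Carathéodory's theorem, it can be supported on at most $B^4+1$ sequences. When $B_0$ is prime, a random nonconstant arithmetic progression will do.

> **Algorithm:** Block Budget Perceptron.
>
> **Initialization:** After step $B$, call the last $\ell$ slots *doomed*. The slots that are not doomed form the *pool*.
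>
> **For each epoch:**
> 1. Draw a sequence $\pi$ of pool slots from the fixed distribution.
> 2. Independently draw $a\in\{1,\dots,n\}$ and $i\in\{0,\dots,L-1\}$ uniformly. Let $\tau$ be $a$ rounded up to a multiple of $2^i$.
> 3. Run $\tau$ blocks of $\ell$ steps. The first block overwrites the doomed slots, and the others follow $\pi$.
> 4. Let the doomed slots now be those written in block $a$.

**Fig. 2** A policy that uses $O(\log B)$ bits per epoch

### 3.1 Analysis

Let $W$ and $W'$ be the sums of the pool before and after an epoch. Put $\mu=\ell\,\mathbb E[\tau-1]$. Since $\tau\ge a$, we have $\mu\ge m/4$.

**Lemma 3.** $\ \mathbb E_0\|W'\|^2\le(1-\mu/B_0)\|W\|^2+150\,g\mu$.

*Proof.* Imagine that the epoch runs for all $n$ blocks. The resulting supports depend on $\pi$ but not on $(a,\tau)$, and the true epoch is a prefix of this run. Let $Z_j$ be the sum of the supports born in block $j$, let $X_j=Z_1+\dots+Z_j$, and let $Y_j$ be the sum of the pool vectors evicted in the first $j$ blocks. Then
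$$W'=W+X_\tau-Z_a-Y_\tau .$$

Each evicted pool vector has mean $W/B_0$. As in sampling without replacement, the centered sum of those in any $t$ given positions has second moment at most $t$. Write $\omega=\|W\|/B_0\le1$. We shall use $m\sqrt\ell\le\ell^2$ and $nL^2m=gm=\ell^2$.

At a step $k$ of block $j$, the weight vector equals $W+X_{j-1}-Y_{j-1}$, plus the earlier supports of the block, plus a remainder $b_k$. For $j=1$, the remainder is the sum of the surviving doomed vectors. For $j>1$, it is minus the sum of the block's earlier victims. Summing $\langle w_k,z_k\rangle\le0$ over the block gives
$$\delta_j:=\|W+X_j\|^2-\|W+X_{j-1}\|^2\le2\langle Z_j,Y_{j-1}\rangle+e_j,$$
where $e_j=\ell+2\sum_k\|b_k\|$. These errors satisfy
$$\mathbb E_0\sum_{j\le n}e_j\le m+2\ell^2+2m(\sqrt\ell+\ell\omega)\le5\ell^2+2m^2\omega .$$

Next, we have the identity
$$\|W+X_\tau-Z_a\|^2=\|W\|^2+\sum_{j\le\tau,\,j\ne a}\delta_j-2\langle Z_a,X_\tau-X_a\rangle .$$
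Together with the bound on $\delta_j$, it yields
$$\begin{aligned}\|W'\|^2-\|W\|^2\le{}&-2\langle W,Y_\tau\rangle+\|Y_\tau\|^2+\sum_{j\le n}e_j\\&\underbrace{-\,2\langle Z_a,X_\tau-X_a\rangle}_{\rm(I)}\ \ \underbrace{-\,2\sum_{j\le\tau,\,j\ne a}\langle Z_j,Y_\tau-Y_{j-1}\rangle}_{\rm(II)} .\end{aligned}$$
The first term has expectation $-2\mu\|W\|^2/B_0$. The second has expectation at most $m^2\omega+\ell^2$.

For a dyadic interval $F\subseteq\{1,\dots,n\}$ put $Z_F=\sum_{j\in F}Z_j$, and define
$$\Sigma=\frac1{nL}\,\mathbb E_0\sum_F\|Z_F\|^2 .$$
The policy in effect picks a uniform pair $(F,a)$ with $a\in F$, and lets $\tau$ be the right end of $F$. Hence
$$\mathbb E_0{\rm(I)}=-\frac1{nL}\,\mathbb E_0\sum_F\Big(\|Z_F\|^2-\sum_{j\in F}\|Z_j\|^2\Big)\le-\Sigma+\ell^2 .$$

To bound (II), let $\nu_j$ be the centered sum of the pool victims in block $j$. Centering the victims changes (II) by at most $2m^2\omega$. Restoring the term $j=a$ then changes its expectation by at most $2\ell\sqrt m\le2\ell^2$. We are left with $-2\sum_{j\le j'\le\tau}\langle Z_j,\nu_{j'}\rangle$, whose diagonal contributes at most $2m\sqrt\ell\le2\ell^2$ in expectation.

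Group the pairs $j<j'$ by the two halves $F,F'$ of the smallest dyadic interval containing them. The off-diagonal part becomes
$$-2\sum_{(F,F')}\langle Z_F,\nu_{F'\cap[1,\tau]}\rangle\le\frac1{nL}\sum_F\|Z_F\|^2+nL\sum_{F'}\|\nu_{F'\cap[1,\tau]}\|^2 ,$$
where a set as subscript again denotes a sum. Its expectation is at most $\Sigma+nL^2m=\Sigma+\ell^2$.

The terms $\Sigma$ cancel, leaving
$$\mathbb E_0\|W'\|^2-\|W\|^2\le-2\mu\|W\|^2/B_0+5m^2\omega+12gm .$$
Finally, $\mu\ge m/4$ gives $5m^2\omega\le\mu\|W\|^2/B_0+25m^3/B_0$. The lemma follows from $m^3/B_0\le gm\le4g\mu$. □

**Theorem 4.** *For every $h\in[B^{-1/2},1]$, some policy of entropy rate at most $h$ satisfies (1) with $c=O(1)$, $c_0=O(B)$ and*
$$U=\Omega\big(\sqrt B\,h^{1/6}/\log B\big).$$

*Proof.* The choices of one epoch can be encoded in $O(\log B)$ bits, and an epoch has expected length at least $m/2$. By Wald's identity, at most $2(k+m)/m$ epochs begin in the first $k$ steps, in expectation. So the entropy rate is at most $C\log B/m$ for an absolute constant $C$.

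Take the smallest $n$ for which this is at most $h$. Then $m=O(h^{-1}\log B)$, so $2n^3\ell\le2m^{5/3}\le B$ for large $B$. Also
$$g=L^{4/3}m^{1/3}=O(h^{-1/3}\log^{5/3}B).$$
Lemma 3 gives (2), and (3) holds with $Z=X_\tau-Z_a$ and $r=W/B_0$. Apply Lemma 1. □

## 4 Lower bounds

We build bad streams from pieces lying in orthogonal subspaces. Given the slots, a *design* assigns a vector $\xi_k$ to each support $k$, zero unless stated otherwise. The *score* of $k$ is $\sum_{i\in C_k}\langle\xi_i,\xi_k\rangle$. We say that $k$ *gains* $x$ if its score is at most $-x$, and *pays* $x$ if its score is at most $x$.

Scores of orthogonal designs add. Using a design with *weight* $\lambda$ multiplies its vectors by $\sqrt\lambda$ and its scores by $\lambda$. Unless stated otherwise, each design uses new directions.

Suppose all scores are nonpositive and all norms are at most $A$. Pad each vector to norm $A$ in a private direction and divide by $A$. The result is a stream in which every trial is a mistake. We call this *normalizing* the design.

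The *chain* design is $\xi_k=e_k-e_{k-1}$, with the $e_k$ orthonormal. In it every $k\ge2$ gains 1, because $k-1\in C_k$. The first support always has score zero. We need two more designs.

**Lemma 5.** *Let $P,Q$ be disjoint sets of supports. Suppose $|C_k\cap P|\ge p$ and $|C_k\cap Q|\le q$ for all $k\in Q$. Assign a unit vector $e$ to $P$, and $-\frac p{2q}e$ to $Q$. Then each $k\in Q$ gains $p^2/(4q)$, and each $k\in P$ pays $|C_k\cap P|$.*

*Proof.* The cache sum has $e$-component at least $p/2$ at each $k\in Q$, and at most $|C_k\cap P|$ at every $k$. □

A *cohort* is a set of supports that are all in the cache at some common time. In the next design, one initial payment is reused by any number of cells.

**Lemma 6.** *Let $2b\le r\le p$. Suppose a cohort consists, in order of birth, of a prefix of $p$ supports followed by cells of $r$ supports each. Let $P_j,N_j$ be disjoint $b$-element subsets of cell $j$. Let the sets $Q_j$ be disjoint, of size at most $r$, and born after the cohort. Suppose that $P_j\subseteq C_k$ and $N_j\cap C_k=\emptyset$ for all $k\in Q_j$.*

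*Then there is a design with norms at most 2, vanishing outside the cohort and the $Q_j$, in which the prefix pays $4r^2/p$, the members of each $Q_j$ gain $b^2/(4r)$, and all other scores are nonpositive.*

*Proof.* Take orthonormal $e_0,e_1,\dots$. We prescribe the partial sums of the design along the cohort. On the prefix they move in equal steps from $0$ to $2re_0$, so the scores there are at most $4r^2/p$. In cell $j$ they equal
$$\sqrt{4r^2-x^2}\,e_0+x\,e_j,$$
where $x$ is the number of members of $P_j$ born so far minus that of $N_j$. Note that $x=0$ at both ends of the cell. These steps have length at most 2. They have nonpositive score, since $\langle V'-V,V\rangle\le0$ whenever $\|V'\|=\|V\|$.

Assign $-\frac b{2r}e_j$ to $Q_j$. At each $k\in Q_j$ the cache sum has $e_j$-component at least $b/2$, which gives the gain. □

### 4.1 Deterministic policies

**Theorem 7.** *There is an absolute constant $U_0$ with the following property. For every budget and every deterministic policy, there is an infinite stream on which every prediction is wrong, although a fixed vector of norm at most $U_0$ has zero hinge loss on all but finitely many examples.*

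*Remark 8.* No deterministic policy therefore tracks norm $U_0$, even with a factor depending on $B$. The finitely many exceptions are unavoidable when $B>U_0^2$, since without them the Perceptron would converge before filling its cache.

*Proof of Theorem 7.* Choose $k_0\ge B$ such that every slot written after step $k_0$ is written infinitely often. Supports in the other slots will take part only in the chain design. We may therefore ignore those slots, and let $B$ count the rest.

We first find an absolute $\beta\in(0,1]$ and a design with norms at most 1 in which every $k>k_0$ gains $\beta B$. Fix the constants
$$a=1024,\quad n=128a^3,\quad \Gamma=4n^2(a+1)^2,\quad v=128(\Gamma+1).$$
Put $b=\lfloor B/(vn(a+1))\rfloor$ and $R=n(a+1)b$. If $b=0$, then $B$ is bounded and the chain suffices. Otherwise $vR\le B\le2vR$.

Divide the steps after $k_0$ into *rounds*, each ending when $R$ distinct slots have been written. The occupants of these slots at the start of the round are its *victims*, and the occupants at the end are its *survivors*. The other supports born in the round are *transient*.

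The victims form a cohort. Split it into a prefix of size $nb$ and $n$ cells of size $ab$. In cell $j$, let $N_j$ be the first $b$ members to be evicted and $P_j$ the last $b$. A member of a cell is *central* if it is neither among the first $b$ nor among the last $2b$ to be evicted. Exactly $4nb$ victims are not central.

Match the $i$th survivor to be born with the $i$th victim to be evicted. If the cache holds $t$ transients just before this survivor is born, then exactly $i-1+t$ victims are gone. So if $t\le b$ and the matched victim is central in cell $j$, then $N_j$ is gone and $P_j$ is still present.

We combine four designs. The first three are used once per round.

1. Apply Lemma 6, where $Q_j$ consists of the survivors just described. With weight $4a$, these survivors gain $b$, and victims pay $16a^3b/n=b/8$.

2. Apply Lemma 5, where $Q$ consists of the $4nb$ survivors matched with noncentral victims. Let $P$ consist of the victims and all other supports born in the round. We may take $p=R/2$ and $q=4nb$, giving gain $R(a+1)/64$ and payment $R$. Choose the weight so that $Q$ gains $b$. Then $P$ pays $b/16$.

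3. Apply Lemma 5, where $Q$ consists of the survivors with $t>b$ and $P$ of the round's transients. Take $p=b$, $q=R$ and weight $4R/b$. Then $Q$ gains $b$ and $P$ pays $4R^2/b=\Gamma b$.

4. Apply Lemma 5 once globally, where $Q$ consists of all transients and $P$ of all victims and survivors. Take $p=B/2$, $q=R$ and weight $b/(8B)$. Then $Q$ gains $vb/128=(\Gamma+1)b$ and $P$ pays $b/8$.

Every survivor gains $b$ in one of the first three designs. It is a victim in just one later round, so it pays at most $b/8+2b/16+b/8$ in total. Every transient gains $(\Gamma+1)b$ and pays $\Gamma b+b/16$. Thus every $k>k_0$ has net gain $b/2=\Omega(B)$. Each support takes part in boundedly many designs, all with bounded norms, so rescaling gives the required $\beta$.

Now add $\sqrt{\beta/2}\,f$ to every support born after $k_0$, where $f$ is a new unit vector. These supports still gain $\beta B/2$, and all squared norms are at most 2.

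It remains to start the process. Let the first *era* consist of the steps up to $k_0$, and let each later era end when all $B$ slots have been written during it. Multiply the vectors of era $j$ by $\lambda_j$, where
$$\lambda_1=(2B)^{-1/2},\qquad\lambda_{j+1}=\min\{1,(1+\beta/4)\lambda_j\}.$$
In era $j\ge2$ the cache holds only vectors from eras $j-1$ and $j$. Each score is therefore at most $\lambda_j^2(-\beta B/2+2B\beta/4)=0$. In the first era each score is at most 1, which we cancel by adding the chain.

All norms are now at most 2, and $\lambda_j=1$ eventually. After normalizing, the vector $\sqrt{8/\beta}\,f$ has the required property. □

### 4.2 Policies of small entropy

Against a random policy the adversary can foresee only a short stretch of evictions, which we call a *phase*. The supports evicted in a phase may have been chosen long before. To exploit them, we give every support some private coordinates in advance.

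Fix an integer $K\ge2$. Here and in Appendix B, implied constants may depend on $K$. The vector of every support $i$ will include the sum of $K+1$ new orthonormal *tags* $\theta_{i,0},\dots,\theta_{i,K}$. A tag becomes *used* when a later support receives a vector that is not orthogonal to it.

The next lemma, proved in Appendix B, is the source of the exponent.

**Lemma 9.** *Let $g$ be a positive multiple of $8K^{2K+2}$. Consider a phase of $T=g^3$ steps after the $B$th, whose slots are known. Suppose that, when the phase begins:*

*(i) there is a reserve of $\rho T$ supports in the cache, $0<\rho\le1$, which will survive the phase and whose tags of index 0 are unused;*

*(ii) at most $T/(32K)$ of the supports to be evicted in the phase have a used tag of positive index.*

*Then vectors of norm $O(1)$ can be added to the tags of the supports born in the phase so that each of these supports pays $O(1)$, and all but $12T/K$ have score at most $O(1)-\Omega(\rho g)$. The added vectors involve only new directions, index-0 tags of the reserve, and positive-index tags of supports evicted in the phase.*

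**Theorem 10.** *For every $c\ge1$ there is a constant $C$ such that the following holds. If $h\ge B^{-3/4}$ and a policy of entropy rate at most $h$ tracks norm $U$ with factor $c$, then*
$$U\le C\sqrt B\,h^{1/6}.$$

*Proof.* Let $K=\lceil30c\rceil$, and let $g$ be the largest multiple of $8K^{2K+2}$ with $hg^3\le1/(100K^2)$. If $g=0$, then $h=\Omega(1)$. In that case add $B^{-1/2}f$ to every vector of the chain, where $f$ is a new unit vector. The scores stay nonpositive, which shows $U=O(\sqrt B)$.

So assume $g>0$, and put $T=g^3$. Since $g^4\le h^{-4/3}\le B$, we can choose a multiple $N$ of $T$ in $[KB,2KB]$, and then $2T\le N/g$.

Divide the steps after the $B$th into *periods* of length $N$, and the periods into phases of length $T$. Each period has its own new unit vector $f$, and its comparison vector is $Uf$. Every support receives its tags and the chain with a large constant weight. To *serve* a support means to add $\gamma f$ to it, where $\gamma^2=\beta g/N$ and $\beta>0$ is a small constant.

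At the start of a phase, let $\nu$ be the number of distinct slots written so far in the period. Serving a support in this phase raises its score by at most $\gamma^2(\nu+T)$. If $\nu<N/g$, this is at most $2\beta$, and we serve the whole phase.

If $\nu\ge N/g$, guess the slots of the phase by taking the most likely sequence given the past. Choose a reserve of $\lfloor\nu T/(4N)\rfloor$ supports born in this period. This is possible: the cache holds $\nu$ such supports, at most $\nu/4$ belonged to earlier reserves, and the guess evicts at most $T\le\nu/2$. Thus (i) holds for the guess, with $\rho\ge\nu/(8N)$.

If (ii) also holds, follow Lemma 9 and serve every support that is not among its exceptions. Serving costs at most $2\nu\gamma^2\le16\beta\rho g$, which the gain covers when $\beta$ is small. If (ii) fails, or once the guess proves wrong, give the remaining supports of the phase only their tags and the chain.

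The score of support $k$ depends only on slots written before step $k$, so a wrong guess does not affect supports already presented. The chain covers all payments of order $O(1)$. Hence every score is nonpositive, and all norms are bounded by a constant $A$. Normalize.

Run this for $n$ steps, ending at a period boundary. A random variable whose most likely value has probability $p$ has entropy at least $\log_2(1/p)\ge1-p$. By the chain rule for entropy, the expected number of wrong guesses is at most $H(I_1,\dots,I_n)\le2hn$ for large $n$.

A support can outlive the phase in which one of its positive-index tags was used only if that phase was guessed wrongly. Each wrong guess leaves at most $T$ such supports. A correctly guessed phase that violates (ii) evicts more than $T/(32K)$ of them. So the number of these phases is at most $32K$ times the number of wrong guesses. The expected number of unserved supports is therefore at most
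$$B+12n/K+33KT\cdot2hn\le B+13n/K .$$

Suppose $U\ge A/\gamma$. Then served supports have hinge loss 0 and the others have hinge loss 1. Moreover $BS/U\le2Bn/N\le2n/K$. Since $M=n$, inequality (1) gives $n\le n/2+cB+c_0$, which fails for large $n$. Hence
$$U<A/\gamma=O(\sqrt{B/g})=O(\sqrt B\,h^{1/6}).\qquad\square$$

## 5 Conclusions and open problems

The guarantee of RBP does depend on randomness, and a constant number of bits per eviction is the right amount. Below that level, and down to $h=B^{-1/2}$, the trackable norm decays as the sixth root of the entropy rate, up to a logarithmic factor.

Several questions remain. The logarithmic gap between Theorems 4 and 10 is open, as is the trade-off for much smaller $h$. The constants in the lower bounds are very large, so these bounds do not predict how LBP behaves at practical budgets. Finally, our lower bounds concern unit weights and policies that ignore the data. It would be interesting to know how many additional kernel evaluations an eviction rule needs in order to replace one random bit.

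## Appendix A: Proof of Lemma 1

Set $\lambda=2Ag$, $U^2=B/(16A^3\lambda)$ and $\Lambda^2=8A\lambda B$. Fix an epoch, and let $u$ be the comparison vector at the step preceding it. Let $D_e$ and $S_e$ be the hinge loss and the shift incurred in the epoch. Then $\mathbb E_0\langle u,Z\rangle\ge\mu-\mathbb E_0[D_e+mS_e]$.

Put $y=\|W-\lambda u\|^2$ and $y'=\|W'-\lambda u\|^2$. Our choice of $U$ gives
$$2\lambda U\|r\|\le\frac{\|W\|^2}{2AB}+\frac\lambda8+\frac\lambda2 .$$
Hence (2) and (3) imply
$$\mathbb E_0[y'-y]\le\mathcal E-\mu\Big(\lambda+\frac{\|W\|^2}{2AB}\Big)+2\lambda\,\mathbb E_0[D_e+mS_e].$$

Let $\psi(y)=y$ for $y\le\Lambda^2$, and $\psi(y)=2\Lambda\sqrt y-\Lambda^2$ otherwise. This function is concave, with derivative $\min\{1,\Lambda/\sqrt y\}$. If $y>\Lambda^2$, then $\lambda U\le\Lambda/2$ gives $\|W\|\ge\sqrt y/2$, and so $\psi'(y)\|W\|^2/(2AB)\ge\lambda$. In both cases, therefore,
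$$\mathbb E_0\psi(y')-\psi(y)\le\mathcal E-\lambda\mu+2\lambda\,\mathbb E_0[D_e+mS_e].$$

The map $x\mapsto\psi(\|x\|^2)$ is $2\Lambda$-Lipschitz. Updating $u$ at the end of the epoch thus raises the potential by at most $2\lambda\Lambda S_e$. The initial potential is at most $2\lambda B$. Whether an epoch contains a real step is determined by the history before it, and virtual steps add at most $m$ to the hinge loss of the first $J$ epochs. Summing over these epochs gives
$$\lambda\mu\,\mathbb EJ\le2\lambda B+\frac\lambda2(\mu\,\mathbb EJ+B)+2\lambda\,\mathbb E[D+m+(m+\Lambda)S].$$
So $\mu\,\mathbb EJ\le4\,\mathbb E[D+(m+\Lambda)S]+9B$. The lemma follows from $M\le B+A\mu J$ and $m+\Lambda=O(\sqrt{gB})=O(B/U)$. □

## Appendix B: Proof of Lemma 9

Put $s=g^2$. The *lifetime* of a support is its eviction step minus its birth step. Call a support *short* if it is born and evicted within the phase and has lifetime at most $s$. We use four mutually orthogonal kinds of design.

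**Short supports.** Let $e$ be the normalized sum of the index-0 tags of the reserve. These tags contribute $\sqrt{\rho T}\,e$ to the cache sum. Give each short support the vector $-\sqrt{\rho T}\,e/(2s)$. At most $s$ short supports are in the cache at once, so each gains $\rho T/(4s)=\rho g/4$.

**Late parts.** Cut the phase into $K$ equal parts. Call part $j$ *late* if at least $2T/K$ distinct slots were written in the preceding parts. There is then a set $F$ of $T/K$ supports, born in those parts, that stay in the cache throughout part $j$. Using tags of index $j$, we give every support born in part $j$ a gain of $\Omega(g)$.

Cut $F$, in order of birth, into $g/(2K)$ groups of size $2s$. At least $g/(4K)$ groups span at most $4Ks$ steps each. The first half of such a group contains a set $E$ of $s/(8K)$ supports born within $s/2$ consecutive steps.

The second half of the group occupies $s$ distinct slots. At least $s/2$ of these slots are not written from the first to the last birth in $E$. Their occupants at that time are present at every birth in $E$, and are evicted by the last birth in the group. These sets of occupants are disjoint for different groups, because the members of $F$ have distinct slots.

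By (ii), at most $g/(8K)$ groups have more than $s/4$ such occupants with a used tag of positive index. We can therefore select $n=g/(8K)$ groups, in chronological order, with sets $E_1,\dots,E_n$ and sets $O_1,\dots,O_n$ of $s/4$ occupants each whose tags of index $j$ are unused. Put
$$\sigma=g/2,\qquad e_a=-\frac1\sigma\sum_{i\in O_a}\theta_{i,j}\quad(1\le a\le n),$$
and let $e_0$ be a new unit vector. The $e_a$ are orthonormal.

We assign vectors to $E_1,\dots,E_a$ whose sum is $R_ae_a$, starting from $R_0=0$. At the first birth in $E_a$, the set $O_{a-1}$ is gone and $O_a$ is present. The projection of the cache sum on the plane of $e_{a-1}$ and $e_a$ is therefore $R_{a-1}e_{a-1}-\sigma e_a$.

Let the members of $E_a$ move this projection, by equal chords of its circle about the origin, to the positive $e_a$-axis. Each chord has nonpositive score. Subtracting the contribution $-\sigma e_a$ of $O_a$, we see that the assigned vectors now sum to $R_ae_a$, where
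$$R_a=\sqrt{R_{a-1}^2+\sigma^2}+\sigma .$$
Thus $a\sigma\le R_a\le2a\sigma$, and each chord has length at most $2\pi n\sigma/|E_a|=\pi$.

During part $j$ all the $O_a$ are gone and all the $E_a$ are present, and $R_n=\Theta(g^2)=\Theta(T^{2/3})$. Give each support born in part $j$ the vector $-R_ne_n/(2T)$. It gains $R_n^2/(4T)=\Omega(g)$.

**Predecessors.** The parts that are not late form an initial segment, in which fewer than $3T/K$ distinct slots are written. It remains to treat the supports born there that are not short. Call them *pending*.

The intervals $(\Delta/K,K\Delta]$ with $\Delta=gK^{2i}$, $1\le i\le K$, are disjoint. Choose $\Delta$ so that at most $T/K$ supports evicted in the phase have lifetime in the corresponding interval. Note that $K\Delta$ divides $s$ and is at most $s/K$.

Cut the phase into *ticks* of $\Delta$ steps. For pending $k$, let $k^-$ be the occupant of slot $I_k$ just before the tick of $k$. It is evicted during that tick, no later than step $k$. Pending supports survive their ticks, so $k\mapsto k^-$ is injective. We shall use the following consequence.

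$(*)$ List any set of supports containing $k^-$ in order of eviction. Just before step $k$, those preceding $k^-$ are gone, and those at least $\Delta$ places after $k^-$ have not been evicted.

We give up on a pending $k$ in three cases:

- $k^-$ was born before the phase. This occurs at most $3T/K$ times.
- $k^-$ has lifetime at most $\Delta/K$. This occurs at most $\Delta/K$ times per tick, so at most $T/K$ times in all.
- $k^-$ has lifetime in $(\Delta/K,K\Delta]$. This occurs at most $T/K$ times.

The last two designs treat the remaining pending supports.

**Predecessors of lifetime in $(K\Delta,s]$.** These predecessors are short. Cut the phase into windows of $K\Delta$ steps. For the pending $k$ of this type in one window, all the $k^-$ were born before the window and are evicted in it.

Let $P$ be the last $\Delta$ of them to be evicted. Let $Q$ consist of those $k$ for which $k^-$ is not among the last $2\Delta$, and skip the window if $Q$ is empty. By $(*)$, Lemma 5 applies with $p=\Delta$ and $q=K\Delta$. With weight $\rho g/(8\Delta)$, the members of $Q$ gain $\rho g/(32K)$. The members of $P$ pay $\rho g/8$, half of what they gained as short supports. We lose at most $2\Delta$ supports per window, so at most $2T/K$ in all.

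**Predecessors of lifetime above $s$.** Cut the phase into windows of $s$ steps. For the pending $k$ of this type in one window, the $k^-$ were born in the phase before the window and are evicted in the window. They therefore form a cohort.

Split the cohort into a prefix of size $s/K$ and cells of size $K\Delta$, dropping any incomplete piece. In cell $j$, let $N_j$ and $P_j$ be the first $\Delta$ and the last $\Delta$ members to be evicted. Let $Q_j$ consist of those $k$ for which $k^-$ lies in cell $j$ and is neither among its first $\Delta$ nor among its last $2\Delta$ to be evicted.

By $(*)$, Lemma 6 applies. The members of $Q_j$ gain $\Delta/(4K)=\Omega(g)$, and the prefix pays $4K^3\Delta^2/s=O(1)$. We lose at most $s/K+K\Delta+3s/K\le5s/K$ supports per window, so at most $5T/K$ in all.

The exceptions total at most $(3+1+1+2+5)T/K=12T/K$. Each support takes part in $O(1)$ designs, each with norms $O(1)$, and the lemma follows. □
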